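# The Worst-Case Efficiency of Highest-Rate Scheduling Is One Half for Integer Bids and Independent Fading

Claude

*Autonomous unpublished manuscript*

*Abstract*—In this paper, we study an uplink on which every user bids a transmission rate and the base station serves the highest bidder, breaking ties at random. We ask what fraction of the capacity region can be guaranteed by designing the bids. We assume bounded arrivals, arrivals and channels that are i.i.d. across slots and independent across users, and peak rates in $\{0,\dots,K\}$ with $K\ge2$. For integer bids, the supremum of the guaranteed fractions is $1/2$. Every smaller fraction is achieved by a memoryless rule that uses the user's own queue and channel and needs no arrival or channel statistics. No larger fraction can be guaranteed, even if the users know all the queues and statistics. If each user knows its own statistics, the guarantee also holds at the energy per packet of a centralized scheduler. Real-valued bids raise the constant to exactly $K/(2K-1)$. For monotone bids with a continuous mean service map, we also determine the stability region, up to its boundary, in the limit of slowly varying bids.

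## I. INTRODUCTION

A scheduler for a fading uplink has to favor users with good channels while keeping every queue stable. Max-weight scheduling does both [2], [3], but the queue lengths that it needs reside at the user devices. Serving the highest reported rate needs no queue information and exploits multi-user diversity [4]. However, it can starve users with weak channels.

Salodkar, Karandikar and Borkar [1] retain the highest-rate rule and move the queue dependence to the users. Each user bids a rate computed from its own queue and channel, and the winner transmits at the rate it has bid. The bid thus serves as both a priority and a rate. A weak user cannot outbid a strong one however long its queue becomes, and the strong user does not know when to yield. Starvation is excluded in [1] by requiring the total arrival rate to be below the mean peak rate of every single user (condition (30) there), and the authors expect that this requirement can be relaxed.

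In this paper, we ask how much of the difficulty is due to the rule itself. *If the base station always serves the highest bid, but the bids may be designed freely, what fraction of the capacity region can be guaranteed?*

### A. Related Work

*1) Scheduling with Limited Information:* Reporting a channel only when it exceeds a threshold was proposed in [5] to reduce feedback. In [6], thresholds are computed from the channel statistics so as to meet ergodic rate requirements. In [7], [8], the scheduler has partial channel information but knows the queues. In [9], distributed transmitters use thresholds based on delayed information about the network. We are not aware of an earlier constant-fraction stability guarantee for the highest-rate rule with purely local bids.

*2) Coupled Queues:* The fluid model of the bidding scheme is observed in [1] to be cooperative. For birth and death processes with a similar monotonicity, the stability region is characterized in [10] through stationary distributions of partially saturated subsystems. That argument uses an order preserving coupling, which batch departures destroy. We use instead the connection between monotonicity and $\ell^1$ contraction familiar from [11].

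*3) Prophet Inequalities:* Within one slot, our problem is related to the prophet inequality [12] and its threshold proof [13]. The use of that inequality when another party makes the selection appears in [14]. Our airtime condition is the ex-ante relaxation of [15], and our power efficient algorithm is a queue-driven form of online contention resolution [15], [16]. The one-slot estimate for real-valued bids is the lookback prophet inequality of [17]. We do not claim these static inequalities as new. They use thresholds or acceptance probabilities computed from the distributions of all participants, whereas our users must arrive at them through their own queues. Lyapunov functions with cross terms, as used below, are standard for maximal scheduling [18].

### B. Our Contributions

Throughout, arrivals and channels are i.i.d. across slots, arrivals are bounded, and peak rates are integers not exceeding $K\ge2$. The users are independent unless stated otherwise. Our results are the following.

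1) We determine the *efficiency* of the highest-rate rule, i.e., the supremum of the fractions of the capacity region that can be guaranteed in every system (Theorem 5). With $H_K=1+\frac12+\dots+\frac1K$, it is:

| Channels across users | Integer bids | Real-valued bids |
|---|---|---|
| Independent | $1/2$ | $K/(2K-1)$ |
| Arbitrarily dependent | $0$ | $1/H_K$ |

   The upper bounds in the first row hold even for identically distributed channels, as assumed in [1]. Our policy for the last entry uses shared randomness.

2) We give one memoryless integer rule that stabilizes a fraction $\frac12-\epsilon$ of the capacity region, simultaneously for all channel and arrival laws (Theorem 2). It depends only on $\epsilon$, $K$, the arrival bound and the number $N$ of users. With the other parameters fixed, the mean backlog per user is $O(\log N)$. In contrast, the single user optimal bids of [1] cannot guarantee more than $2/K$ when the users' channels may differ (Section VI).

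3) For monotone, slowly varying bids with a continuous mean service map, we show that the stability region is the range of that map, up to its boundary (Theorem 1).

4) If each user knows its own statistics, any fraction below $1/2$ of a centrally supportable load can be carried without increasing any user's energy per packet (Theorem 3).

Section II gives the model and Section III the problem. Section IV describes the bidding algorithms, which are analyzed in Section V. Section VI contains examples, and Section VII concludes.

## II. SYSTEM MODEL

Time is slotted, and at most one of $N$ users transmits in a slot. The channel state $X_i(n)$ of user $i$ takes finitely many values and is i.i.d. across slots. The channels of different users are independent, except where stated otherwise, and may have different laws.

The channel state determines a peak rate $C_i(n)\in\{0,\dots,K\}$, where $K\ge2$. We drop the slot index when convenient and write $m_i=\mathbf E C_i$. Sending $r$ packets in state $x$ takes power $P_i(x,r)\ge0$, with $P_i(x,0)=0$.

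The arrivals $A_i(n)\in\{0,\dots,A\}$ have mean $\gamma_i>0$. They are i.i.d. across slots, independent across users and independent of the channels. The queues start empty and evolve as

$$Q_i(n+1)=Q_i(n)-U_i(n)+A_i(n+1).$$

In each slot, user $i$ submits an integer bid $b_i$ with $0\le b_i\le\min(C_i,Q_i)$. A zero bid is called an abstention. The base station selects the highest bid and breaks ties by a fresh, uniformly random ranking of the users. Then $U_i=b_i$ for the winner and $U_i=0$ for the others. This is the mechanism of [1]. In the variant with *real-valued bids*, packets are divisible and $b_i$ may be any real number in the same interval.

The system is *stable* if

$$\bar Q\triangleq\limsup_{M\to\infty}\frac1M\sum_{n<M}\mathbf E\sum_iQ_i(n)<\infty.$$

The average power of a user is defined by the same kind of limit.

## III. PROBLEM FORMULATION

### A. The Capacity Region

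A *centralized rule* observes all current channel states and chooses, possibly at random, one user and a rate not exceeding its peak rate. The capacity region $\Lambda$ is the set of mean service vectors of such rules. No load outside $\Lambda$ can be stabilized, and every interior load can be [2], [3]. From the definition,

$$\mathbf w\cdot\boldsymbol\lambda\le\mathbf E\max_iw_iC_i\qquad(\boldsymbol\lambda\in\Lambda,\ \mathbf w\ge0).\tag{1}$$

The *airtime* that user $i$ needs in order to carry a load $t$ by itself is

$$a_i(t)=\min\{\mathbf E\varphi(C_i):\ 0\le\varphi\le1,\ \mathbf E[C_i\varphi(C_i)]\ge t\},$$

with $a_i(t)=\infty$ if $t>m_i$. Since a slot goes to one user only,

$$\sum_ia_i(\lambda_i)\le1\qquad(\boldsymbol\lambda\in\Lambda).\tag{2}$$

Moreover, the inequality $C\varphi\le r\varphi+(C-r)_+$ gives

$$t\le r\,a_i(t)+\mathbf E(C_i-r)_+\qquad(r>0).\tag{3}$$

### B. Notion of Efficiency

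Under a *bidding policy*, a bid may depend on all the statistics, all the queues, the entire past, and shared or private random variables independent of the channels. Of the current channel states, it may depend only on the user's own.

For a fixed $K$, the *efficiency* is the supremum of the numbers $\alpha\ge0$ such that every system with $\boldsymbol\gamma\in\alpha\Lambda$ has a stable bidding policy. The number of users and the arrival and channel laws are arbitrary.

*Remark 1:* The class of policies is broad so that the upper bounds reflect only the selection rule. The algorithms below use far less information.

## IV. SOLUTION STRATEGY: BIDDING WITH A RESERVE

A user protects the others by occupying few slots. It should therefore bid high in its best channel states and abstain in the rest. Unless stated otherwise, $0<\epsilon<\frac12$ and $\rho=\frac12-\epsilon$.

### A. Monotone Bidding Profiles

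A *profile* consists of a number $Y>0$ and functions $\ell_i(y,x,u)$, defined for $y\in[0,Y]$, channel states $x$ and $u\in(0,1)$. Each $\ell_i$ is nondecreasing in $y$, vanishes at $y=0$, and never exceeds the peak rate. Given a scale $V>0$, user $i$ bids

$$b_i=\ell_i(y(Q_i),X_i,u_i),\qquad y(q)=\min\{Y,(q-K)_+/V\},\tag{4}$$

where $u_i$ is a fresh private uniform variable. A positive bid requires $Q_i>K$, so the bids are feasible.

We call $y(Q_i)$ the *position* of user $i$. Let $F_i(\mathbf y)$ be the mean service of user $i$ when the positions are $\mathbf y$. We call $\mathbf F$ the *service map*. It does not depend on $V$.

### B. The Reserve Bidding Algorithm

Define

$$\chi(z)=\frac{(N+1)^z-1}{N}\qquad(0\le z\le1),$$

with $\chi=0$ on $(-\infty,0)$ and $\chi=1$ on $(1,\infty)$. The *reserve profile* has $Y=K$ and operates as follows.

---

**1:** Observe $Q_i$ and $C_i$, and compute $y(Q_i)$ from (4)

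**2:** Bid $C_i$ with probability $\chi(y(Q_i)+C_i-K)$; otherwise abstain

**Algorithm 1:** Reserve Bidding at User $i$

---

At position $y$, put $r=\max\{1,\lceil K-y\rceil\}$. The user always bids when $C_i>r$ and never bids when $C_i<r$. We call $r$ its *reserve rate*; it falls as the queue grows. The service map is continuous, since it is a polynomial in the bidding probabilities.

### C. The Planned Bidding Algorithm

Reserve bidding always transmits at the peak rate. Suppose now that user $i$ has a power budget $\bar P_i$ and knows $\gamma_i$ and its own channel law. A *plan* is a randomized map from $X_i$ to a rate $R_i\in\{0,\dots,C_i\}$. The user chooses its plan by solving the linear program

$$\text{Minimize }\Pr(R_i>0)\ \text{ subject to }\ \mathbf ER_i=\gamma_i/\rho,\quad \mathbf EP_i(X_i,R_i)\le\bar P_i/\rho.\tag{5}$$

Let $p_{ir}=\Pr(R_i=r)$. The user keeps a sub-buffer for each $r\ge1$ with $p_{ir}>0$.

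---

**1:** Place each arriving packet, independently, in sub-buffer $r$ with probability $\rho\,r\,p_{ir}/\gamma_i$

**2:** Observe $X_i$ and draw a rate $r$ from the plan

**3:** Bid $r$ if $r\ge1$ and sub-buffer $r$ holds at least $r$ packets; otherwise abstain

**4:** On winning, transmit from that sub-buffer

**Algorithm 2:** Planned Bidding at User $i$

---

### D. Discussion

1) *Overhead:* Both algorithms use the base station rule and the bid alphabet of [1] unchanged. No user needs the state or the statistics of another.

2) *Scope:* The users are assumed to follow the prescribed rule. We bound the total mean backlog, and do not impose the individual delay constraints of [1].

## V. ANALYSIS OF THE MULTI-USER SCHEME

For a function $W$ of the state, let $\mathcal DW$ be its expected increment over one slot, given the state. If $W,Z\ge0$ and $\mathcal DW\le B-cZ$ at every state, with $c>0$, then summing over slots bounds the long-run average of $\mathbf EZ$ by $B/c$. We use this repeatedly.

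We begin with the property of the highest-rate rule on which the analysis of profiles rests.

*Lemma 1:* Fix the tie-breaking ranking and a set $S$ of users. If the bids in $S$ are weakly raised and the other bids are weakly lowered, then $\sum_{i\in S}U_i$ does not decrease.

*Proof:* If the original winner is outside $S$, the original sum is zero. Otherwise, the original winner still beats every user outside $S$. The new winner is therefore in $S$, and its bid is at least the original winning bid. ∎

*Remark 2:* The lemma fails if the base station chooses at random among all positive bids, since a new low bid can then displace a high one.

### A. Stability Region of Monotone Bids

*Theorem 1:* Fix a profile, with integer or real-valued bids, whose service map $\mathbf F$ is continuous.

(a) If $\gamma_i<F_i(\mathbf y^*)$ for all $i$ at some $\mathbf y^*$, the system is stable for all sufficiently large $V$. In particular, this holds when $\boldsymbol\gamma$ is in the interior of $\mathbf F([0,Y]^N)$.

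(b) If $\boldsymbol\gamma\notin\mathbf F([0,Y]^N)$, the expected backlog grows linearly for all sufficiently large $V$.

*Proof:* We use a smoothed version of the total excess of the queues over a reference point.

1) *A drift formula.* Fix $\mathbf y^*\in[0,Y]^N$, a number $h\in(0,1]$ and a set $T$ of users. Put $q_i^*=K+Vy_i^*$ and

$$\psi_i(q)=\frac1h\int_0^h\mathbf 1\{q>q_i^*+sV\}\,ds,\qquad \Psi_i(q)=\int_0^q\psi_i,\qquad L_T(\mathbf q)=\sum_{i\in T}\Psi_i(q_i).$$

We write $L$ when $T$ contains all the users.

At a state $\mathbf q$ with positions $\mathbf y$, let $S_s=\{i\in T:q_i>q_i^*+sV\}$. The function $\psi_i$ has Lipschitz constant $1/(hV)$. Also,

$$\sum_i\mathbf E(A_i-U_i)^2\le D\triangleq A\sum_i\gamma_i+K^2.$$

Taylor's formula therefore gives

$$\left|\mathcal DL_T-\frac1h\int_0^h\sum_{i\in S_s}\big(\gamma_i-F_i(\mathbf y)\big)\,ds\right|\le\frac D{2hV}.\tag{6}$$

Define $\mathbf y^s$ by $y_i^s=\min\{Y,y_i^*+s\}$. Then

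$$y_i\ge y_i^s\quad(i\in S_s),\qquad y_i\le y_i^s\quad(i\in T\setminus S_s).\tag{7}$$

We always compare bids at different positions using the same channels, private variables and ranking.

2) *Proof of (a).* Let $T$ contain all the users. By continuity, there are $\eta,h>0$ such that $F_i(\mathbf y^s)\ge\gamma_i+\eta$ for all $i$ and all $s\le h$. By (7) and Lemma 1,

$$\sum_{i\in S_s}F_i(\mathbf y)\ge\sum_{i\in S_s}F_i(\mathbf y^s)\ge\sum_{i\in S_s}\gamma_i+\eta|S_s|.$$

If $\max_iq_i>K+(Y+1)V$, every $S_s$ is nonempty. For $V\ge D/(h\eta)$, (6) then gives $\mathcal DL\le-\eta/2$.

Since $L\ge0$ has bounded increments, $\mathcal D(L^2)\le B-\eta L$ at every state, for some constant $B$. Stability follows because $\sum_iq_i-L$ is bounded.

3) *Proof of (b).* Let $\Pi$ be the coordinatewise projection onto $[0,Y]^N$. By Brouwer's theorem, $\mathbf y\mapsto\Pi(\mathbf y+\boldsymbol\gamma-\mathbf F(\mathbf y))$ has a fixed point $\mathbf y^*$. Since $F_i=0$ when $y_i=0$, it satisfies

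$$F_i(\mathbf y^*)\le\gamma_i\ \text{ for all }i,\quad\text{with equality if }y_i^*<Y.\tag{8}$$

By hypothesis, $\eta=\sum_i(\gamma_i-F_i(\mathbf y^*))>0$. Take $T=\{i:F_i(\mathbf y^*)=\gamma_i\}$, and choose $h$ so that $\|\mathbf F(\mathbf y^s)-\mathbf F(\mathbf y^*)\|_1\le\eta/2$ for $s\le h$.

Outside $T$ we have $y_i^s=Y$, so $y_i\le y_i^s$ for every $i\notin S_s$. Lemma 1, applied to the complement of $S_s$, gives

$$\sum_{i\notin S_s}F_i(\mathbf y)\le\sum_{i\notin S_s}F_i(\mathbf y^s)\le\sum_{i\notin S_s}\gamma_i-\frac\eta2.$$

For $V\ge2D/(h\eta)$, (6) now shows that $\sum_iq_i-L_T$ has drift at least $\eta/4$ at every state. Hence $\mathbf E\sum_iQ_i(n)\ge\eta n/4$. ∎

*Remark 3:* The balance equation $\mathbf F(\mathbf y)=\boldsymbol\gamma$ is the counterpart of (36) in [1], where it is used to locate the queues of a stable system. Theorem 1 shows that, for slowly varying bids, its solvability also decides stability. The continuity assumption generally excludes unrandomized step functions, such as the integer bids of [1].

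### B. Queue Stability under Reserve Bidding

The scale required by Theorem 1 depends on the statistics. For reserve bidding, we obtain one scale that works for all of them.

*Theorem 2:* Let the channels be independent across users, and let all users follow Algorithm 1 with

$$V\ge 8K^2(A+K)\,\epsilon^{-2}\ln(N+1).\tag{9}$$

If

$$\sum_ia_i(\gamma_i/\rho)\le1,\tag{10}$$

then $\bar Q\le2NKV/\epsilon$. In particular, by (2), this holds for every $\boldsymbol\gamma\in(\frac12-\epsilon)\Lambda$.

*Proof:* Condition (10) implies $\gamma_i\le\rho m_i$ and $\sum_i\gamma_i\le K$.

Let $\beta(\mathbf y)$ be the probability that some bid is positive. The users other than $i$ all abstain with probability at least $1-\beta(\mathbf y)$, independently of the channel of user $i$. Thus

$$F_i(\mathbf y)\ge(1-\beta(\mathbf y))\,m_i\quad\text{whenever }y_i=Y.\tag{11}$$

We first find a balanced point at which fewer than half of the slots are busy. We then show that $L$ has negative drift whenever more than half are busy. Finally, we combine this with (11).

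1) *The balanced point.* The following lemma is stated so that it also applies in Section V-D.

*Lemma 2:* Consider a profile with continuous service map $\mathbf F$. Let $\beta:[0,Y]^N\to[0,1]$ be continuous, satisfy (11), and vanish wherever $\mathbf F=0$. Let $0<\beta_0<1$ and $\gamma_i\le(1-\beta_0)m_i$ for all $i$. Then there exist $\mathbf y^*$ and $t\in(0,1]$ such that

$$\mathbf F(\mathbf y^*)=t\boldsymbol\gamma,\qquad\beta(\mathbf y^*)\le\beta_0,$$

and $\beta(\mathbf y^*)=\beta_0$ if $t<1$.

*Proof:* Consider the map

$$(\mathbf y,t)\mapsto\big(\mathbf y+t\boldsymbol\gamma-\mathbf F(\mathbf y),\ t+\beta_0-\beta(\mathbf y)\big),$$

followed by projection onto $[0,Y]^N\times[0,1]$. By Brouwer's theorem, it has a fixed point $(\mathbf y^*,t)$. As in (8), $F_i(\mathbf y^*)\le t\gamma_i$, with equality if $y_i^*<Y$.

If $t=0$, then $\mathbf F(\mathbf y^*)=0$ and $\beta(\mathbf y^*)=0$, so the last coordinate is not fixed. Hence $t>0$. The fixed point condition now gives $\beta(\mathbf y^*)\le\beta_0$, with equality if $t<1$.

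Finally, if $y_i^*=Y$, (11) gives $F_i(\mathbf y^*)\ge(1-\beta_0)m_i\ge t\gamma_i$. Equality therefore holds in these coordinates too. ∎

Apply the lemma with $\beta_0=\frac12$. At $\mathbf y^*$, let $r_i$ be the reserve rate of user $i$, and let $\omega_i$ be its probability of winning with a positive bid. Every such bid is at least $r_i$. Given any peak rate above $r_i$, the user wins with probability at least $\frac12$. Together with (3), this gives

$$r_i\omega_i+\tfrac12\mathbf E(C_i-r_i)_+\le F_i(\mathbf y^*)\le\gamma_i\le\rho\,r_i\,a_i(\gamma_i/\rho)+\rho\,\mathbf E(C_i-r_i)_+.$$

Hence $\omega_i\le\rho\,a_i(\gamma_i/\rho)$, and $\beta(\mathbf y^*)=\sum_i\omega_i\le\rho<\frac12$. It follows that $t=1$, so

$$\mathbf F(\mathbf y^*)=\boldsymbol\gamma,\qquad\beta(\mathbf y^*)\le\rho.\tag{12}$$

2) *Drift of the excess.* Construct $L$ from this $\mathbf y^*$, with $h=\epsilon/(8K\ln(N+1))$. For a set $S$ of users, consider

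$$G_S=\sum_{i\in S}U_i-\mathbf 1\{\text{some bid is positive}\}\in[-1,K-1].$$

Under the changes allowed in Lemma 1, $G_S$ does not decrease. Indeed, the indicator can rise only if all the original bids are zero and some bid in $S$ becomes positive, and then the sum rises by at least one. By (7),

$$\sum_{i\in S_s}F_i(\mathbf y)-\beta(\mathbf y)\ge\sum_{i\in S_s}F_i(\mathbf y^s)-\beta(\mathbf y^s).\tag{13}$$

We next compare $\mathbf y^s$ with $\mathbf y^*$. For $0\le s\le h$ and every $z$,

$$\chi(z+s)-\chi(z)\le\big((N+1)^h-1\big)\Big(\chi(z)+\frac1N\Big)\le\frac\epsilon{4K}\Big(\chi(z)+\frac1N\Big).$$

Let $\pi_i$ be the probability that user $i$ makes a positive bid at $\mathbf y^*$. Independence and (12) give $\prod_i(1-\pi_i)\ge\frac12$, so $\sum_i\pi_i\le\ln2$. The bid vectors at $\mathbf y^s$ and $\mathbf y^*$ thus differ with probability at most

$$\frac\epsilon{4K}\Big(\sum_i\pi_i+1\Big)\le\frac\epsilon{2K}.$$

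The corresponding means of $G_{S_s}$ differ by at most $\epsilon/2$. By (12), the right side of (13) is therefore at least $\sum_{i\in S_s}\gamma_i-\rho-\epsilon/2$.

Since $D\le K(A+K)$, condition (9) bounds the error in (6) by $\epsilon/2$. We conclude that, at every state,

$$\mathcal DL\le\rho+\epsilon-\beta(\mathbf y)=\tfrac12-\beta(\mathbf y).\tag{14}$$

3) *The Lyapunov function.* Put $z_i=(q_i-K-KV)_+$, $Z=\sum_iz_i$ and

$$W=\frac12L^2+\sum_i\frac{z_i^2}{2m_i}.$$

If $z_i>0$, then $y_i=Y$ and (11) applies. Also, $\mathbf E(A_i-U_i)^2\le(A+K)m_i$. Using $\gamma_i\le\rho m_i$, we obtain

$$\mathcal D\sum_i\frac{z_i^2}{2m_i}\le Z\big(\beta(\mathbf y)-\tfrac12-\epsilon\big)+\frac{N(A+K)}2.\tag{15}$$

The increment of $L$ lies between $-K$ and $\sum_iA_i$. By independence, $\mathbf E(\sum_iA_i)^2\le K^2+AK$. Hence (14) gives

$$\mathcal D\big(\tfrac12L^2\big)\le L\big(\tfrac12-\beta(\mathbf y)\big)+\frac{K(A+2K)}2.\tag{16}$$

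Now $(q_i-q_i^*-hV)_+\le\Psi_i(q_i)\le(q_i-q_i^*)_+$ and $K\le q_i^*\le K+KV$, so $|L-Z|\le NKV$. On adding (15) and (16), the terms containing $\beta(\mathbf y)-\frac12$ cancel up to $NKV/2$. By (9), the two constants also sum to at most $NKV/2$. Thus

$$\mathcal DW\le NKV-\epsilon Z.$$

It follows that $\bar Q\le NKV/\epsilon+N(K+KV)\le2NKV/\epsilon$. ∎

### C. Power Expenditure

*Theorem 3:* Let the channels be independent across users. Suppose that some centralized scheduler with integer rates stabilizes a load $\boldsymbol\gamma/\rho$ with average powers at most $\bar P_i/\rho$. Then the programs (5) are feasible. Under Algorithm 2 with load $\boldsymbol\gamma$, user $i$ has average power at most $\bar P_i$, and

$$\bar Q\le\frac{NK^2(A+2)}{2\epsilon}.$$

*Proof:*

1) *Feasibility.* Under the centralized scheduler, the expected backlog is bounded along a subsequence of times. Along a further subsequence, the time-averaged joint law of the channels and the transmitted rates converges. The limit is a centralized rule with mean service $\boldsymbol\gamma/\rho$ that meets the power bounds. Its marginals are feasible for (5), and their objective values sum to at most one. The optimal plans therefore satisfy $\sum_i\sum_{r\ge1}p_{ir}\le1$.

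2) *Backlog.* Index the sub-buffers by $k=(i,r)$; there are at most $NK$ of them. Let $z_k$ be the content of sub-buffer $k$ divided by $r$, and let $Z=\sum_kz_k$. The input to $z_k$ is at most $A$ and has mean $\rho p_k$. By independence across users, the input to $Z$ has second moment at most $\rho^2+A\rho$.

Given the state, let $s_k\le p_k$ be the probability that sub-buffer $k$ is served, and put $\beta=\sum_ks_k$. If $z_k\ge1$, independence gives $s_k\ge(1-\beta)p_k$. Thus

$$\sum_kz_ks_k/p_k\ge(1-\beta)Z-NK.$$

For $W=\frac12\sum_kz_k^2/p_k+\frac12Z^2$, we obtain

$$\begin{aligned}\mathcal DW&\le\sum_kz_k\Big(\rho-\frac{s_k}{p_k}\Big)+Z(\rho-\beta)+\frac{NK(A\rho+1)}2+\frac{\rho^2+A\rho+1}2\\&\le-(1-2\rho)Z+NK(A+2).\end{aligned}$$

The backlog is at most $KZ$, which proves the stated bound.

3) *Power.* Given the state and the rate drawn by user $i$, the event that it wins is independent of $X_i$. Its conditional mean power is therefore

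$$\sum_rs_{ir}\,\mathbf E[P_i(X_i,r)\mid R_i=r].$$

Departures cannot exceed arrivals, so the time average of $\mathbf Es_{ir}$ is at most $\rho p_{ir}$. The average power is thus at most $\rho\,\mathbf EP_i(X_i,R_i)\le\bar P_i$. ∎

### D. Real-Valued Bids

With real-valued bids, a user below its reserve need not abstain. It can bid slightly less than one packet and use the shortfall to signal its need.

*Theorem 4:* Let the bids be real-valued, and let $0<\epsilon<\frac15$.

(a) Let the channels be independent across users, and put $\alpha=K/(2K-1)$. Consider the profile with $Y=2$ in which user $i$ computes $v_i=y_iC_i(1-\epsilon u_i)$ and bids

$$b_i=C_i\ \text{ if }v_i\ge1,\qquad b_i=v_i^{\,\epsilon}\ \text{ if }v_i<1.$$

For each system with $\boldsymbol\gamma\in(1-5\epsilon)\alpha\Lambda$, this profile is stable for all sufficiently large $V$.

(b) For an arbitrary joint law of the channels, there is a bidding policy using shared randomness that stabilizes every $\boldsymbol\gamma\in(1-2\epsilon)H_K^{-1}\Lambda$.

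*Proof:* (a) Put $M=\max_iv_i$ and $\beta(\mathbf y)=\Pr(M\ge1)$. At any fixed $\mathbf y$, almost surely no $v_i$ equals one and no two positive $v_i$ coincide. Bounded convergence shows that $\mathbf F$ and $\beta$ are continuous. Clearly, $\beta$ vanishes wherever $\mathbf F$ does.

A user at position $2$ always bids its peak rate. If that rate is positive, it wins whenever all the other $v_j$ are below one. Hence (11) holds.

Apply Lemma 2 with $\beta_0=1-\alpha$ to the load $\boldsymbol\gamma'=\frac{1-4\epsilon}{1-5\epsilon}\boldsymbol\gamma$. By Theorem 1(a), it suffices to prove that $t=1$.

Suppose that $t<1$, so that $\Pr(M<1)=\alpha$ at $\mathbf y^*$. This is the threshold of [17, Theorem 4.3] with recovery factor $1/K$, and we give the corresponding estimate in full. Let $I$ be the winner.

- If $M\ge1$, then $v_I\ge1$ and $y_I^*U_I\ge1+(v_I-1)$. Moreover, given any value $v_i\ge1$, user $i$ wins with probability at least $\alpha$.
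- If $M<1$, then $v_I=M$ and $y_I^*U_I\ge M^{1+\epsilon}/K\ge(M-\epsilon)/K$.

Put $\mu=\mathbf E[M\mathbf 1\{M<1\}]\le\alpha$. Since $\sum_i(v_i-1)_+\ge(M-1)_+$,

$$\begin{aligned}\mathbf y^*\cdot\mathbf F(\mathbf y^*)&\ge\beta_0+\alpha\,\mathbf E(M-1)_++\frac{\mu-\epsilon}K\\&=\alpha\,\mathbf EM+\beta_0^2-\Big(\alpha-\frac1K\Big)\mu-\frac\epsilon K\ \ge\ \alpha\,\mathbf EM-\frac\epsilon K.\end{aligned}$$

The last step uses $(\alpha-1/K)\alpha=\beta_0^2$.

We have $\alpha\mathbf EM\ge\alpha\beta_0\ge\frac16$ and $M\ge(1-\epsilon)\max_iy_i^*C_i$. Therefore, by (1),

$$t\,\mathbf y^*\cdot\boldsymbol\gamma'\ge(1-3\epsilon)\alpha\,\mathbf EM\ge(1-4\epsilon)\alpha\,\mathbf E\max_iy_i^*C_i\ge\mathbf y^*\cdot\boldsymbol\gamma'.$$

The left side is positive, so this contradicts $t<1$.

(b) In each slot, draw a shared level $J\in\{1,\dots,K\}$ with $\Pr(J=j)=1/(jH_K)$. A user with $C_i\ge J$ and $Q_i\ge K$ bids $J-\epsilon/Q_i$, and the others abstain. A longest eligible queue wins and sends at least $(1-\epsilon)J$.

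Fix the queues and channels, and any $i$ with $Q_i\ge K$. Averaging over the levels $j\le C_i$ shows that the mean of $\mathbf Q\cdot\mathbf U$ is at least $(1-\epsilon)Q_iC_i/H_K$. Hence, by (1),

$$\mathbf E[\mathbf Q\cdot\mathbf U\mid\mathbf Q=\mathbf q]\ge\frac{1-\epsilon}{H_K}\big(\mathbf E\max_iq_iC_i-K^2\big)\ge(1+\epsilon)\,\mathbf q\cdot\boldsymbol\gamma-K^2.$$

The drift of $\frac12\|\mathbf q\|_2^2$ is thus at most a constant minus $\epsilon\,\mathbf q\cdot\boldsymbol\gamma$, which proves stability. ∎

### E. Optimality Properties

*Theorem 5:* Let $K\ge2$.

(a) For independent channels, the efficiency is $1/2$ with integer bids and $K/(2K-1)$ with real-valued bids. These values are unchanged if the channels must be identically distributed.

(b) For arbitrarily dependent channels, the efficiency is $0$ with integer bids and $1/H_K$ with real-valued bids.

*Proof:* The lower bounds follow from Theorems 2 and 4.

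For the upper bounds, suppose that $\mathbf w\ge0$ and that $\mathbf E[\mathbf w\cdot\mathbf U]\le B$ whenever each bid is a deterministic function of the user's own channel. Conditioning on the past, the queues and the users' randomization gives the same bound in every slot of every bidding policy. A stable load must then satisfy $\mathbf w\cdot\boldsymbol\gamma\le B$. Thus, for any $\boldsymbol\lambda\in\Lambda$ with positive coordinates, the efficiency is at most $B/(\mathbf w\cdot\boldsymbol\lambda)$.

In the systems below, $X_i=C_i$ and $p>0$ is small.

1) *Identically distributed channels.* Take $N=1+\lceil p^{-3}\rceil$. Each $C_i$ equals $K$ with probability $p^2$, equals $1$ with probability $p$, and is otherwise zero.

Consider the centralized rule that serves user 1 when $C_1=1$. In the remaining slots it serves a random other user with peak rate $K$, if there is one. This gives

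$$\lambda_1=p,\qquad\sum_{j>1}\lambda_j\ge K(1-p)(1-e^{-1/p}).$$

Let $w_1=c/p$ and $w_j=1/K$ for $j>1$, where $0<c\le1$. Then $\mathbf w\cdot\boldsymbol\lambda\to1+c$ as $p\to0$.

Under bidding, the slots with $C_1=K$ contribute at most $Kp$ to $\mathbf E[w_1U_1]$. To bound the remainder of $\mathbf E[\mathbf w\cdot\mathbf U]$, condition on the highest bid $b$ of the other users, which is independent of $C_1$.

- For integer bids, take $c=1$. If $b=0$, the remainder is at most $c=1$. If $b=1$, user 1 wins a tie with probability at most $\frac12$, so the remainder is at most $\frac1K+\frac12\le1$. If $b\ge2$, user 1 cannot win with peak rate $1$, so it is at most $b/K\le1$.
- For real-valued bids, take $c=1-\frac1K$. The remainder is at most $\frac1K+c=1$ if $b\le1$, and at most $b/K\le1$ otherwise.

In both cases $B=1+Kp$. Letting $p\to0$ gives the bound $1/(1+c)$, which proves (a).

2) *Dependent channels.* We use nested rare events, as in the usual counterexample to prophet inequalities for dependent variables. Let $J\in\{1,\dots,N\}$ satisfy $\Pr(J\ge j)=p^{j-1}$, and put $C_j=r_j\mathbf 1\{J\ge j\}$.

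Serving user $J$ gives $\lambda_j\ge(1-p)p^{j-1}r_j$. With $w_j=c_jp^{1-j}$, we have

$$\mathbf w\cdot\boldsymbol\lambda\ge(1-p)\sum_jc_jr_j.$$

Let $b_j$ be the bid of user $j$ when its peak rate is positive. In that event, all the users preceding it also have positive peak rates.

For integer bids, take $r_j=c_j=1$. The $k$th user with $b_j=1$ wins with conditional probability at most $1/k$. Hence $B=H_N$, and the resulting bound tends to zero as $N\to\infty$.

For real-valued bids, take $N=K$ and $r_j=K+1-j$, and define $c_j>0$ by $c_1+\dots+c_j=1/r_j$. Then $\sum_jc_jr_j=H_K$. User $j$ can transmit only if $b_j\ge b_i$ for all $i<j$. Let $k$ be the last index with this property. Only the users $j\le k$ can transmit, and their bids are at most $b_k\le r_k$. Therefore

$$\mathbf E[\mathbf w\cdot\mathbf U]\le r_k(c_1+\dots+c_k)=1.$$

Letting $p\to0$ proves (b). ∎

## VI. EXAMPLES

We illustrate the results analytically, and compare them with the scheme of [1].

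### A. Single User Optimal Bids

Let $C_1\equiv K$ and $C_2\equiv1$, and let exactly two packets arrive at user 1 in every slot. Suppose that this user follows a stationary policy that is optimal for its single user problem, with strictly convex power and a positive multiplier on the queue length, as in [1].

Sending two packets in every slot minimizes both its average power and its average queue. An optimal stationary policy must therefore send two packets whenever the queue holds two. User 1 then bids $2$ in every slot after the first, and user 2 is never served.

The load lies in $(2/K+\gamma_2)\Lambda$, and $\gamma_2$ can be arbitrarily small. These bids thus guarantee at most a fraction $2/K$. This is the kind of starvation that [1] excludes by assumption.

### B. Reserve Bidding beyond the Worst Case

*Scenario 1:* Let the peak rates be constants $c_i\ge1$, as in the preceding example. Then $\Lambda=\{\boldsymbol\lambda\ge0:\sum_i\lambda_i/c_i\le1\}$. Take an interior load and the point $\mathbf y^*$ of (8). If some $y_i^*=K$, every slot is busy, so

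$$1=\sum_jF_j(\mathbf y^*)/c_j\le\sum_j\gamma_j/c_j<1.$$

This is impossible, and hence $\mathbf F(\mathbf y^*)=\boldsymbol\gamma$. The range of $\mathbf F$ thus contains the interior of $\Lambda$. By Theorem 1, reserve bidding stabilizes each interior load when $V$ is large enough.

*Scenario 2:* Let the channels be identically distributed and the loads equal. Then $F_i(K,\dots,K)=\frac1N\mathbf E\max_jC_j$. By (1), this is the largest symmetric load in $\Lambda$. Each smaller symmetric load is stabilized when $V$ is large enough.

### C. Comparison with the Earlier Stability Condition

Consider any profile with a continuous service map that bids the peak rate at position $Y$. If $y_i^*=Y$ in (8), then

$$\sum_j\gamma_j\ge\sum_jF_j(\mathbf y^*)\ge m_i.$$

Every positive load with $\sum_j\gamma_j<\min_im_i$ therefore lies in the interior of the range of $\mathbf F$. For these profiles, the region of Theorem 1 contains the one given by condition (30) of [1].

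## VII. CONCLUSIONS

We have determined the worst-case efficiency of the highest-rate rule for i.i.d. bounded traffic, i.i.d. block fading and integer peak rates up to $K\ge2$. With independent users and integer bids, it is one half. A queue-dependent reserve rate approaches this value without any statistics, and knowledge of the other queues cannot improve it. Unlimited bid accuracy raises the value only to $K/(2K-1)$. With dependent channels, accuracy matters much more and raises the value from zero to $1/H_K$. It remains open whether a memoryless rule can achieve the guarantee of Theorem 2 with no dependence on $N$, and whether a comparable guarantee holds under individual delay constraints.
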